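# The Sample Complexity of Agnostic Reinforcement Learning with Sparse Process Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic policy learning in episodes of length $H$, with $A$ actions and arbitrary history-dependent dynamics. After each episode, the learner sees a nonnegative score for every prefix of its own trajectory. The feedback is *$s$-sparse* if the initial score is at most $s$ and the expected scores of the $A$ continuations of any prefix sum to at most the score of that prefix. For $H=1$ this captures sparse contextual bandits. For larger $H$ it captures verifiers that report the first error, process rewards given by the value function of a reference policy, and teachers that report the probabilities of the sampled actions. We show that

$$
O\left(\left(\frac{s}{\varepsilon^2}+\min\left\{\frac{sA}{\varepsilon^2},\frac{A^H}{\varepsilon}\right\}\right)\log\frac{|\Pi|}{\delta}\right)
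$$

episodes suffice to compete with any finite policy class $\Pi$, for a score-clipped objective that specializes to expected reward and to total variation. The bound is optimal up to a logarithmic factor at every horizon. In particular, the sample complexity stays bounded as $H\to\infty$, without any realizability assumption. If the scores have relative error $\xi\le1$, the term $sA$ becomes $sA(1+\xi H)$, and we show that this linear growth is necessary. The horizon-free bound comes from a small-loss regret bound that also holds for adversarial episodes. Its main ingredient is an estimator that measures the score in unexplored parts of the environment without visiting them.

## 1 Introduction

In agnostic reinforcement learning, a learner must perform nearly as well as the best policy in a class $\Pi$. It has no model of the environment and no promise that $\Pi$ contains a good policy. With one step per episode this is the contextual bandit problem, and $O(A\log|\Pi|/\varepsilon^2)$ episodes suffice (Auer et al., 2002). With $H$ steps, the factor $A$ becomes $A^H$ (Kearns et al., 1999). Strong lower bounds persist under substantial restrictions on the class or the dynamics (Jia et al., 2023; Krishnamurthy et al., 2025).

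For one step, *sparsity* weakens the dependence on the number of actions. Erez et al. (2026) showed that if the rewards of all actions sum to at most $s$, then $\widetilde O((s/\varepsilon^2+A/\varepsilon)\log|\Pi|)$ samples suffice. Their motivating case is classification with one correct label, where $s=1$. When the label is a sequence, however, their second term becomes $A^H/\varepsilon$. Their lower bound shows that this is unavoidable if only the final outcome is observed.

Sequential tasks often supply *process feedback* as well. A verifier marks the first wrong step, a value model gives the chance that a base policy completes the task, or a teacher gives the probability of each sampled token. After normalization, each of these signals obeys the same law: the scores of the continuations of a prefix sum to at most the score of the prefix. This is the sparsity condition, imposed at every step. In the last two cases it holds automatically, by the Bellman equation and because probabilities sum to one. The feedback remains of bandit type, since only the actions taken are scored, and only once the episode has ended.

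We determine the sample complexity of this problem. It is at most $O(sA\log|\Pi|/\varepsilon^2)$ for every horizon, every environment and every finite class. For example, learning arbitrarily long sequences from the position of the first error costs no more than the classical bound for a contextual bandit with $A$ actions.

### 1.1 Summary of contributions

The objective is the clipped value defined in Section 2. For verifier feedback and sparse contextual bandits it is the usual expected reward.

- **The minimax rate at every horizon.** Theorem 1 gives the bound in the abstract, and Theorem 5 matches it up to a factor $\log(sA/\varepsilon)$ at constant confidence. For $H=1$ this is the rate of Erez et al. (2026). Once $A^{H-1}\ge s/\varepsilon$, the rate is $sA\log|\Pi|/\varepsilon^2$ and additional steps cost nothing.

- **Horizon-free small-loss regret.** For $s=1$ and adversarial episodes, Theorem 2 gives regret
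$$O\Big(\sqrt{AL^\star\log(|\Pi|/\delta)}+A\log(|\Pi|/\delta)\Big),$$
where $L^\star$ is a known bound on the loss of the best policy. For first-error feedback, Theorem 4 extends this to classes of finite Littlestone dimension, still without even a factor $\log H$.

- **Process rewards and teachers.** Corollary 1 gives an agnostic guarantee for learning from a reference policy's value function. It depends neither on $H$ nor on that policy's success probability. The corollary also gives agnostic distillation in total variation, with approximation factor one, from sampled-action probabilities alone.

- **The price of inexact scores.** A relative error $\xi\le1$ costs a factor $1+\xi H$. This is tight for long episodes whenever $\xi\ge16\varepsilon/s$. The same phenomenon separates one correct answer from two: first-error feedback has rate $A\log|\Pi|/\varepsilon^2$ in the first case and $HA\log|\Pi|/\varepsilon^2$ in the second, up to logarithmic factors.

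Our guarantees are statistical. The main algorithm takes time $O(|\Pi|AH)$ per episode, and we have not optimized constants.

### 1.2 Technical overview

**Sparsity controls the variance, but not the range.** Suppose the learner samples a policy from a distribution $w$ and estimates all values by importance weighting. Averaged over $w$, the second moment of these estimates is at most $s$. This is the cancellation used by Erez et al. (2026). The estimates must also be bounded, and enforcing this by uniform exploration produces the term $A^H/\varepsilon$.

**Estimating what was not explored.** Our main algorithm uses no forced exploration. It gives up on a prefix once the score exceeds $B$ times the probability of playing it. The score carried by such continuations is at most the parent's score minus the scores of the other continuations. Both quantities can be estimated on the learner's trajectory with weights at most $B$. We credit the difference to each policy that plays some action more than $B$ times as often as the learner does. This makes every estimate optimistic, while the credited policies have total weight at most $A/B$ at each prefix.

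**Why the horizon disappears.** For exact scores, the credits are the decrements of a single supermartingale with values in $[0,B]$. Its expected total drift is at most $s$ and its expected total conditional variance is $O(Bs)$, however long it runs. Multiplying by $A/B$ gives average bias $O(sA/B)$ and average variance $O(sA)$. A stopping rule bounds the accumulated credit while preserving optimism.

### 1.3 Related work

**Sparse bandits.** The minimax regret of bandit multiclass classification was determined by Erez et al. (2024a). Fast PAC rates were developed by Erez et al. (2024b), Erez and Koren (2025), and Erez et al. (2026). Hanneke et al. (2026) and Hutton et al. (2026) give class-dependent bounds for realizable learning from bandit and query feedback. All of these concern one decision per example.

**Process feedback.** First-error labels are used by Lightman et al. (2023), and value-based process rewards by Wang et al. (2024). The closest theoretical work is Mousavi-Hosseini and Erdogdu (2026). They show that process rewards remove an exponential dependence on $H$ for linear autoregressive models, assuming a unique answer that is realizable with a margin. They count token-level queries, whereas we count episodes. Rohatgi et al. (2025) control the effect of inexact value functions on sampling by backtracking, which our protocol does not allow.

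**Imitation and distillation.** Foster et al. (2024) obtain horizon-free bounds from expert demonstrations. Sriraman et al. (2026) study on-policy learning from noisy experts. Liu et al. (2026) study misspecified reverse-KL distillation, with an online guarantee under full feedback and a second-moment condition. We know of no earlier horizon-free agnostic guarantee from sampled-action probabilities alone.

**Bandit techniques.** With first-error feedback, sequences can be grouped by their prefix up to the first error. The analysis of Exp4 (Auer et al., 2002) then gives $HA\log|\Pi|/\varepsilon^2$. When $A=2$, an error discloses the correct action, and feedback-graph methods (Mannor and Shamir, 2011; Kocák et al., 2014) apply with additional logarithmic factors. For $A>2$, the observation probabilities they need are hidden. Neither approach covers general real-valued scores. Bounding the bias of clipped importance weights by their missing mass appears in Bottou et al. (2013). Special treatment of rarely played actions is familiar from small-loss bounds (Allen-Zhu et al., 2018). Our weight update is a variant of Prod (Cesa-Bianchi et al., 2007).

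## 2 Problem setup

**Episodes.** Let $\mathcal A$ be a set of $A\ge2$ actions. A *history* is a tuple $v=(x_0,a_1,x_1,\dots,a_h,x_h)$ with $0\le h\le H$, where $x_0$ is a context and the later observations lie in a countable set. We write $u\preceq v$ if $u$ is a prefix of $v$.

An *episode* consists of a context $x_0$, a transition kernel $P(x\mid u,a)$, rewards $r(v)\ge0$ and scores $F(v)\ge0$. We require $r(x_0)=0$, and the rewards along each trajectory sum to at most one. Randomness in rewards and scores can be included in the observations.

A policy $\pi$ maps histories to distributions over actions. Let $\pi(v)$ be the product of its action probabilities along $v$, and put $\pi(v,a)=\pi(v)\pi(a\mid v)$. Let $P(v)$ be the product of the transition probabilities, so that $\pi$ visits $v$ with probability $P(v)\pi(v)$. We discard histories with $P(v)=0$ and write $P(v\mid u)=P(v)/P(u)$ for $u\preceq v$. In each round:

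- The environment fixes an episode and reveals its context.
- The learner runs a policy, producing histories $v_0\preceq\dots\preceq v_H$.
- The learner observes $r(v_h)$ and $F(v_h)$ for $h=0,\dots,H$.

**Sparsity.** Let $s\ge1$ and $\kappa=1+\xi\ge1$ be known. We assume that every episode is *$(s,\kappa)$-sparse*: there is a function $\Phi$, hidden from the learner, such that

$$
F\le\Phi\le\kappa F,\qquad \Phi(x_0)\le s,\qquad \sum_{a}\sum_x P(x\mid u,a)\,\Phi(u,a,x)\le\Phi(u)\quad\text{for all }u. \tag{1}
$$

Exact scores have $\kappa=1$. An *antichain* is a set of histories none of which is a prefix of another. By backward induction, every antichain $\mathcal S$ of extensions of $u$ satisfies

$$
\sum_{v\in\mathcal S}P(v\mid u)F(v)\le\Phi(u)\le\kappa F(u),\qquad \sum_{v\in\mathcal S}P(v\mid u)\pi(v)\le\pi(u). \tag{2}
$$

**Learning objective.** The expected reward and the *clipped value* of $\pi$ are

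$$
R(\pi)=\sum_vP(v)\,r(v)\,\pi(v),\qquad J(\pi)=\sum_vP(v)\,r(v)\min\{\pi(v),F(v)\}.
$$

Always $J(\pi)\le R(\pi)$. Equality holds for all policies if $F\ge1$ wherever $r>0$. For a distribution $w$ over policies, put $J(w)=\sum_\pi w(\pi)J(\pi)$.

In the *stochastic setting*, episodes are drawn i.i.d. from $\mathcal D$, and $J_{\mathcal D},R_{\mathcal D}$ denote averages over $\mathcal D$. Given $\varepsilon,\delta\le1/2$, the learner must output $\hat\pi$ with $J_{\mathcal D}(\hat\pi)\ge\max_{\pi\in\Pi}J_{\mathcal D}(\pi)-\varepsilon$ with probability at least $1-\delta$. In the *adversarial setting*, each episode may depend on earlier rounds.

**Example 1: First-error feedback.** An episode has a correct answer $y\in\mathcal A^H$ and no observations beyond the context. The learner is told where its sequence first departs from $y$. Thus $F(v)=1$ on prefixes of $y$ and $F(v)=0$ elsewhere, and $s=\kappa=1$. The reward may be zero-one, or the length of the correct prefix divided by $H$. In both cases $J=R$.

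If there are up to two correct answers, let $F$ indicate that the prefix extends to one of them. Taking $\Phi$ to be the number of correct completions gives $s=\kappa=2$.

**Example 2: Sparse continuation.** An episode may terminate after any action, and it yields no reward from that step on. Suppose that at each history the continuation probabilities of the actions sum to at most $\sigma$, where $\sigma\ge1$. Take $F(v_h)=\sigma^{H-h}$ before termination and zero afterwards. Then $s=\sigma^H$, $\kappa=1$ and $J=R$. Sparse contextual bandits are the case $H=1$, after randomly rounding the reward to a bit.

**Example 3: Value-based process rewards.** Fix any dynamics with a binary final reward, and a known reference policy $\mu$. Let $V(v)$ be the success probability of $\mu$ from $v$, with $V(x_0)>0$. The learner observes $\hat V$ along its trajectory, where $\hat V\le V\le\kappa\hat V$ and $\hat V=V$ at the last step. For $c\ge1$, set
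$$F(v)=c\,\mu(v)\hat V(v)/\hat V(x_0).$$
The Bellman equation gives (1) with $\Phi=c\,\mu V/\hat V(x_0)$ and $s=\kappa c$.

Call $\pi$ *$c$-admissible* if $\pi(v_H)\le c\,\mu(v_H)/V(x_0)$ on successful trajectories. Such policies have $J(\pi)=R(\pi)$. Any policy with constant success probability must amplify some successful trajectory by order $1/V(x_0)$, so $c$ measures only the amplification beyond this.

**Example 4: Teacher probabilities.** Fix any dynamics and an unknown teacher $\mu$, which reports $\mu(a_h\mid v_{h-1})$ for each action taken. Let $F(v)=\mu(v)$, and place reward one at every final history. Then $s=\kappa=1$ and $J(\pi)=1-\mathrm{TV}(\pi,\mu)$, where $\mathrm{TV}$ is the total variation distance between the trajectory laws.

## 3 Horizon-free upper bound via missing-score estimation

The algorithm maintains weights over $\Pi$ and updates them with the following estimator.

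**Estimating policy values.** Fix a finitely supported distribution $w$ over policies and a threshold $B\ge2$. Put $q(v)=\sum_\pi w(\pi)\pi(v)$, and define $q(v,a)$ likewise. Run a policy drawn from $w$.

1. Draw $U$ uniformly from $[0,1)$. Let $N$ be the first step at which the cumulative reward exceeds $U$, and put $G=1$. If there is no such step, put $N=H$ and $G=0$.

2. Call a history $v$ *explored* if every $u\preceq v$ has $q(u)>0$ and $\kappa F(u)\le Bq(u)$. For $h\le N$, set
$$Z_h=\frac{\kappa F(v_h)}{q(v_h)}\mathbf 1\{v_h\text{ is explored}\}\in[0,B].$$

3. For any policy $\pi$, set
$$
Y_\pi=\begin{cases}G\min\{\pi(v_N),F(v_N)\}/q(v_N)&\text{if }v_N\text{ is explored},\\ \min\{\pi(v)/q(v),B\}&\text{if }v\text{ is the shortest unexplored prefix of }v_N.\end{cases}
$$

4. Let $I_\pi(u)=\mathbf 1\{\pi(u,a)>Bq(u,a)\text{ for some }a\}$. The credit of $\pi$ and its estimated value are
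$$
M_{\pi,h}=\sum_{j<h}I_\pi(v_j)(\kappa Z_j-Z_{j+1}),\qquad
X(\pi)=\begin{cases}Y_\pi+M_{\pi,N}&\text{if }\max_{h\le N}|M_{\pi,h}|\le B,\\ 3\kappa B&\text{otherwise.}\end{cases} \tag{3}
$$

These quantities use only the observed trajectory, its rewards and its scores. The dynamics need not be known.

**Algorithm and analysis.** Throughout, put
$$\Lambda=\kappa s(1+\xi H),\qquad \beta=4000\kappa^2A.$$
For exact scores, $\Lambda=s$.

> **Algorithm 1: Multiplicative weights with missing-score credits**
>
> **Parameters:** $T$ and $0<\eta\le1/(2\beta)$. Set $B=1/(6\kappa\eta)$, and let $w_1$ be uniform on $\Pi$.
>
> For $t=1,\dots,T$:
> 1. Run $\pi_t\sim w_t$, and compute $X_t(\pi)$ for all $\pi\in\Pi$ by (3) with $w=w_t$.
> 2. Set $g_t(\pi)=1+\eta(1-X_t(\pi))$ and $w_{t+1}(\pi)\propto w_t(\pi)/g_t(\pi)$.
>
> **Return** the policy $\hat\pi$ that draws $\pi\sim\frac1T\sum_tw_t$ at the start of an episode and follows it.

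**Theorem 1.** *Let $\Pi$ be finite and $\xi\le1$. In the stochastic setting, there is a learner with sample complexity*
$$
O\left(\left(\frac{s}{\varepsilon^2}+\min\left\{\frac{sA(1+\xi H)}{\varepsilon^2},\frac{A^H}{\varepsilon}\right\}\right)\log\frac{|\Pi|}{\delta}\right).
$$
*Moreover, for any $\kappa\ge1$ and any known $\lambda\ge\Lambda-\max_{\pi\in\Pi}J_{\mathcal D}(\pi)$, Algorithm 1 with $\eta=\varepsilon/(4\beta(\lambda+\varepsilon))$ has sample complexity*
$$
O\left(\kappa^2A\left(\frac{\lambda}{\varepsilon^2}+\frac1\varepsilon\right)\log\frac{|\Pi|}{\delta}\right). \tag{4}
$$

The choice $\lambda=\Lambda$ is always valid. Substituting the examples into (4) gives the following.

**Corollary 1.** *For every finite $\Pi$, each of the following guarantees holds with probability at least $1-\delta$.*

*(a) In Example 1 with one answer, or Example 2 with $\sigma=1$, let $\lambda\ge1-\max_\Pi R_{\mathcal D}$. Then $O(A(\lambda/\varepsilon^2+1/\varepsilon)\log(|\Pi|/\delta))$ episodes give $R_{\mathcal D}(\hat\pi)\ge\max_\Pi R_{\mathcal D}-\varepsilon$.*

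*(b) In Example 3, $O(\kappa^4cA(1+\xi H)\log(|\Pi|/\delta)/\varepsilon^2)$ episodes give $R_{\mathcal D}(\hat\pi)\ge R_{\mathcal D}(\pi)-\varepsilon$ for every $c$-admissible $\pi\in\Pi$.*

*(c) In Example 4, let $\lambda\ge\min_{\pi\in\Pi}\mathrm{TV}(\pi,\mu)$. Then $O(A(\lambda/\varepsilon^2+1/\varepsilon)\log(|\Pi|/\delta))$ episodes give $\mathrm{TV}(\hat\pi,\mu)\le\min_{\pi\in\Pi}\mathrm{TV}(\pi,\mu)+\varepsilon$.*

We derive (4) from a regret bound. Let $J_t$ be the clipped value of episode $t$ in the adversarial setting, and let $J_t=J_{\mathcal D}$ in the stochastic setting. Define
$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\big(J_t(\pi)-J_t(w_t)\big),\qquad L(\pi)=\sum_{t=1}^T\big(\Lambda-J_t(\pi)\big).$$
When $s=\kappa=1$, $L(\pi)$ is the cumulative loss of $\pi$.

**Theorem 2.** *In either setting, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(\pi)\le2\beta\eta L(\pi)+\frac6\eta\log\frac{2|\Pi|}{\delta}\qquad\text{for all }\pi\in\Pi.$$

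The central step is the following guarantee for a single episode.

**Theorem 3.** *Fix an $(s,\kappa)$-sparse episode, $w$ and $B\ge2$, and put $\ell=\Lambda-J(w)$. For every policy $\pi$, whether or not it is in the support of $w$,*
$$-B\le X(\pi)\le3\kappa B,\qquad \mathbb EX(\pi)\ge J(\pi).$$
*Furthermore,*
$$
\sum_\pi w(\pi)\,\mathbb EX(\pi)\le J(w)+\frac{400\kappa A\ell}{B},\qquad \sum_\pi w(\pi)\,\mathbb E(X(\pi)-1)^2\le700\kappa^2A\ell.
$$

*Proof (sketch).* The value that $\pi$ can collect from an unexplored history $v$ onward is at most both $\pi(v)$ and $\kappa F(v)$. If $I_\pi=0$ at the parent, then $Y_\pi$ accounts for the first bound. Otherwise the credit accounts for the second. This gives optimism. The total drift of $\kappa Z_h-Z_{h+1}$ telescopes to $O(\ell)$, and its total conditional variance to $O(B\ell)$. Since $\sum_\pi w(\pi)I_\pi\le A/B$, both moment bounds follow. ∎

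Full proofs of Theorems 1–3 are in Appendix B.

## A Extension to infinite classes

In the appendices, $\mathbb E_t$ conditions on all rounds before $t$. In the adversarial setting it also conditions on episode $t$.

**Problem setup.** Consider Example 1 with one answer and zero-one reward. A *next-action rule* maps a context and an action prefix to an action, and generates a sequence by iteration. Let $\Pi$ be generated by a class of such rules with multiclass Littlestone dimension $d_L$.

We use the standard optimal algorithm (SOA; Daniely et al., 2011), which maps a list of labeled examples to a rule. Run along any list labeled by a member of the class, it makes at most $d_L$ mistakes. We define it arbitrarily on other lists.

**Theorem 4.** *For every $T$ and $0<\eta\le1/(2\beta)$ there is a learner such that, in either setting and for each fixed $\pi\in\Pi$, with probability at least $1-\delta$,*
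$$\mathrm{Reg}(\pi)\le2\beta\eta L(\pi)+\frac2\eta\Big(1+d_L\log(3AT)+2\log\frac2\delta\Big).$$
*In particular, the sample complexity is $\widetilde O(A(d_L+\log(1/\delta))/\varepsilon^2)$, and the hidden factors do not involve $H$.*

*Proof.* We grow a pool of SOA copies, following Auer and Long (1999) and Ben-David et al. (2009). The additional observation is that the position of a correction never has to be guessed.

An expert is a list of examples, and it predicts by iterating its SOA rule. Begin with the empty list at weight one. In round $t$, let $w_t$ be the normalized weights, run a policy drawn from $w_t$, and divide the weight of each expert $e$ by $g_t(e)$, as in Algorithm 1.

Let $x_t$ be the context of round $t$, let $y_t$ be its answer, and let $u_t$ be the longest correct prefix of the sequence played. Each expert now creates children:

- If its prediction departs from $u_t$, its first error and the correct action there are known. It creates one child by appending this example.
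- Otherwise, if $|u_t|<H$, it creates $A$ children by appending $((x_t,u_t),a)$ for each $a\in\mathcal A$.

A child receives $1/(AT)$ times the weight of its parent, and the parent keeps its weight. With $\Sigma_t=\sum_ew_t(e)/g_t(e)$, the final total weight is at most $(1+1/T)^T\prod_t\Sigma_t$.

Fix $\pi\in\Pi$ and track experts $e_1,e_2,\dots$, starting from the empty list. Suppose that $\pi(x_t)=y_t$ and $e_t$ first errs at a step at most $|u_t|+1$. In that case *move* to the child carrying the true correction. Otherwise put $e_{t+1}=e_t$. Each move appends a mistake of the SOA that is labeled by the rule of $\pi$, so there are at most $d_L$ moves.

Set $\tilde g_t=g_t(\pi)$ if $\pi(x_t)=y_t$, and $\tilde g_t=g_t(e_t)$ otherwise. In the second case $\pi$ has value zero. Hence optimism in Theorem 3 gives $\mathbb E_t\tilde g_t\le1+\eta(1-J_t(\pi))$.

The observed scores vanish after step $|u_t|$, so (3) depends on a predictor only through its first $\min\{|u_t|+1,H\}$ actions. Therefore $g_t(e_t)=\tilde g_t$ in every round without a move. In a round with a move, $g_t(e_t)\le3\tilde g_t$, since both lie in $[1/2,3/2]$. The final weight of $e_{T+1}$ is thus at least $(3AT)^{-d_L}/\prod_t\tilde g_t$. Comparing with the total weight,
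$$\sum_t\log(\tilde g_t\Sigma_t)\ge-1-d_L\log(3AT).$$
Inequality (10) below holds for any finitely supported $w_t$. Apply Lemma 1 and rearrange as in the proof of Theorem 2. The sample complexity follows as in the proof of Theorem 1, using an $\varepsilon/2$-optimal comparator. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3

The range of $X(\pi)$ follows from $0\le Y_\pi\le B$.

For fixed $U$, let $\mathcal G$ be the antichain of histories at which the cumulative reward first exceeds $U$. A history $v$ belongs to $\mathcal G$ with probability $r(v)$ over $U$. Hence
$$J(\pi)=\mathbb E_U\sum_{v\in\mathcal G}P(v)\min\{\pi(v),F(v)\}.$$
The claimed inequalities are affine in $J$. We may therefore fix $U$, let $J(\pi)$ denote the inner sum, and define $\ell$ accordingly. Delete all proper extensions of histories in $\mathcal G$, so that $v_N$ is a leaf of the remaining tree.

We use the filtration generated by the histories, which does not include the sampled policy. Given $v_h=u$, a child $v$ is reached with probability $P(v\mid u)q(v)/q(u)$. All processes are stopped at $N$.

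**Step 1: Optimism.** For $h<N$, put $m_h=\mathbb E[\kappa Z_h-Z_{h+1}\mid v_h]$. If $v_h$ is unexplored, then $m_h=0$. If $u=v_h$ is explored, then by (2), with sums over the children of $u$,
$$
q(u)m_h=\kappa^2F(u)-\sum_{v\text{ explored}}P(v\mid u)\kappa F(v)\ \ge\sum_{v\text{ unexplored}}P(v\mid u)\kappa F(v)\ \ge0. \tag{5}
$$

Fix any policy $\pi$, and let
$$J_v=\sum_{v'\in\mathcal G,\ v'\succeq v}P(v'\mid v)\min\{\pi(v'),F(v')\}.$$
By (2), $J_v\le\min\{\pi(v),\kappa F(v)\}$. Define $W_h=J_{v_h}/q(v_h)$ if $v_h$ is explored, and $W_h=Y_\pi$ otherwise. This process is adapted and lies in $[0,B]$, and $W_N=Y_\pi$. Also $W_0\ge J(\pi)$, since $W_0=1$ if the root is unexplored.

At an explored non-leaf $u=v_h$ we have $J_u=\sum_vP(v\mid u)J_v$, so
$$
q(u)\,\mathbb E[W_h-W_{h+1}\mid v_h]=\sum_{v\text{ unexplored}}P(v\mid u)\big(J_v-\min\{\pi(v),Bq(v)\}\big).
$$
The sum includes the children with $q(v)=0$. If $I_\pi(u)=0$, each minimum equals $\pi(v)$ and the sum is nonpositive. If $I_\pi(u)=1$, the sum is at most $q(u)m_h$ by (5). From an unexplored history onward, both $W_h$ and $M_{\pi,h}$ are constant. Thus $W_h+M_{\pi,h}$ is a submartingale.

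Let $\tau$ be the first $h\le N$ with $|M_{\pi,h}|>B$, and call this event an *exit*. Put $\tau=N$ if there is no exit. Increments of $M_\pi$ lie in $[-B,\kappa B]$, so
$$-2B\le M_{\pi,\tau}\le(1+\kappa)B.$$
On exit, $W_\tau+M_{\pi,\tau}\le3\kappa B=X(\pi)$. Without an exit, $W_\tau+M_{\pi,\tau}=X(\pi)$. Optional stopping gives $\mathbb EX(\pi)\ge J(\pi)$.

**Step 2: The unexplored mass.** Write $\mathbb E_w$ for $\sum_\pi w(\pi)\mathbb E$, and define
$$\rho=\Pr(v_N\text{ is unexplored}),\qquad \gamma=\mathbb E_w\big[Y_\pi\mathbf 1\{v_N\text{ is explored}\}\big].$$
The minimal unexplored histories and the explored leaves together form an antichain. Each minimal unexplored history has $Bq\le\kappa F$. By (1) and (2),
$$B\rho+\mathbb EZ_N\le\kappa s. \tag{6}$$

The contribution of the explored leaves to $J(w)$ is exactly $\gamma$. The remaining contribution is at most $\rho$, because $J_v\le\pi(v)$. Since also $\sum_\pi w(\pi)\min\{\pi(v),F(v)\}\le\min\{q(v),F(v)\}$, we get
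$$\gamma\le J(w)\le\gamma+\rho,\qquad \gamma\le\mathbb E\min\{Z_N,1\}.$$
Then (6) gives $B\rho\le\Lambda-\gamma\le\ell+\rho$. As $B\ge2$,
$$\rho\le2\ell/B,\qquad \Lambda-\gamma\le2\ell. \tag{7}$$

If $v_N$ is explored, then $\sum_\pi w(\pi)Y_\pi^2\le Z_N$, using $\min\{\pi,F\}^2\le\pi F$. Otherwise $\sum_\pi w(\pi)Y_\pi\le1$ and $\sum_\pi w(\pi)Y_\pi^2\le B$. Thus $\mathbb E_wY_\pi^2\le\Lambda$ by (6), and
$$
\mathbb E_wY_\pi\le J(w)+2\ell/B,\qquad \mathbb E_w(Y_\pi-1)^2\le\Lambda-2\gamma+1\le4\ell. \tag{8}
$$

**Step 3: Drift and variance of $Z$.** Applying (2) at depth $h$ gives $\mathbb E[Z_h\mathbf 1\{h<N\}]\le\kappa s$. Since $J(w)\le1\le\kappa s$,
$$\xi\,\mathbb E\sum_{h<N}Z_h\le\Lambda-\kappa s\le\ell.$$
Telescoping and using (7),
$$\mathbb E\sum_{h<N}m_h=Z_0-\mathbb EZ_N+\xi\,\mathbb E\sum_{h<N}Z_h\le\Lambda-\gamma\le2\ell.$$

The conditional mean of $Z_{h+1}$ is $Z_h+\xi Z_h-m_h$. By convexity, $m_h\ge0$ and $0\le Z_h\le B$,
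$$(Z_h+\xi Z_h-m_h-1)^2\ge(Z_h-1)^2-2\xi Z_h-2Bm_h.$$
Consequently,
$$\operatorname{Var}(Z_{h+1}\mid v_h)\le\mathbb E[(Z_{h+1}-1)^2\mid v_h]-(Z_h-1)^2+2\xi Z_h+2Bm_h.$$
For the final term of the telescoping sum,
$$\mathbb E(Z_N-1)^2\le B\,\mathbb E|Z_N-1|=B\big(\mathbb EZ_N+1-2\,\mathbb E\min\{Z_N,1\}\big)\le2B(\Lambda-\gamma)\le4B\ell.$$
Therefore
$$\mathbb E\sum_{h<N}\operatorname{Var}(Z_{h+1}\mid v_h)\le4B\ell+2\ell+4B\ell\le9B\ell.$$

**Step 4: The credits.** Markov's inequality for each action gives $\sum_\pi w(\pi)I_\pi(u)\le A/B$ at every history $u$. Decompose $M_{\pi,h}=C_{\pi,h}+D_{\pi,h}$, where $C_{\pi,h}=\sum_{j<h}I_\pi(v_j)m_j$ is nondecreasing and $D_\pi$ is a martingale. Step 3 yields
$$\mathbb E_wC_{\pi,N}\le2A\ell/B,\qquad \mathbb E_wD_{\pi,N}^2\le9A\ell.$$

Let $S_\pi=\min\{\max_{h\le N}|M_{\pi,h}|,B\}$. Then $S_\pi^2\le2BC_{\pi,N}+2\max_hD_{\pi,h}^2$. By Doob's $L^2$ inequality,
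$$\mathbb E_wS_\pi^2\le4A\ell+72A\ell=76A\ell. \tag{9}$$

On exit, $S_\pi=B$ and $M_{\pi,\tau}\ge-2B$. Hence, with or without an exit,
$$X(\pi)\le Y_\pi+M_{\pi,\tau}+5\kappa S_\pi^2/B,\qquad (X(\pi)-1)^2\le2(Y_\pi-1)^2+9\kappa^2S_\pi^2.$$
Finally, $\mathbb EM_{\pi,\tau}=\mathbb EC_{\pi,\tau}\le\mathbb EC_{\pi,N}$. By (8) and (9), the average bias is at most $(2+2A+380\kappa A)\ell/B$, and $\mathbb E_w(X(\pi)-1)^2\le(8+684\kappa^2A)\ell$. These imply the stated bounds. ∎

### B.2 Proof of Theorem 2

The parameters ensure $B\ge2$ and $|\eta(1-X_t(\pi))|\le1/2$. Let $\Sigma_t=\sum_\pi w_t(\pi)/g_t(\pi)$. Use $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, together with Theorem 3 and $1/B=6\kappa\eta$. Since $6\cdot400+2\cdot700\le4000$,
$$\mathbb E_t\Sigma_t\le1-\eta(1-J_t(w_t))+\eta^2\beta(\Lambda-J_t(w_t)). \tag{10}$$
Optimism gives $\mathbb E_tg_t(\pi)\le1+\eta(1-J_t(\pi))$. In the stochastic setting, both inequalities follow by also averaging over the episode.

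Since $w_{T+1}(\pi)\le1$, we have $\sum_t\log(g_t(\pi)\Sigma_t)\ge-\log|\Pi|$. Lemma 1 and a union bound give, for all $\pi\in\Pi$,
$$\mathrm{Reg}(\pi)\le\beta\eta\sum_t(\Lambda-J_t(w_t))+\frac3\eta\log\frac{2|\Pi|}{\delta}.$$
The sum equals $L(\pi)+\mathrm{Reg}(\pi)$. Rearranging with $\beta\eta\le1/2$ completes the proof. ∎

### B.3 Proof of Theorem 1

Put $d=\log(2|\Pi|/\delta)$. The clipped value is concave in the vector $(\pi(v))_v$, so $J_{\mathcal D}(\hat\pi)\ge\frac1T\sum_tJ_{\mathcal D}(w_t)$. By Theorem 2, the suboptimality of $\hat\pi$ is at most $2\beta\eta\lambda+6d/(\eta T)$. With the stated $\eta$ and $T=\lceil12d/(\eta\varepsilon)\rceil$, this is at most $\varepsilon$. This proves (4). For $\xi\le1$, taking $\lambda=\Lambda$ gives $O(sA(1+\xi H)d/\varepsilon^2)$.

It remains to obtain $O((s/\varepsilon^2+A^H/\varepsilon)d)$. This is the rate of Erez et al. (2026) with $A^H$ actions, and we verify it in our setting. In each round, run a policy from $w_t$ with probability $1/2$, and the uniform policy otherwise. With $q'(v_h)=(q(v_h)+A^{-h})/2$, use the estimate
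$$X(\pi)=G\min\{\pi(v_N),F(v_N)\}/q'(v_N).$$
It is unbiased and lies in $[0,2A^H]$. By (2),
$$\mathbb E_wX(\pi)^2\le\mathbb E_U\sum_{v\in\mathcal G}P(v)\frac{q(v)F(v)}{q'(v)}\le2s,$$
so $\mathbb E_w(X(\pi)-1)^2\le3s$. For $\eta\le1/(4A^H)$, the update of Algorithm 1 satisfies the hypotheses of Lemma 1 with $b_t=6s$. The suboptimality is then at most $6s\eta+3d/(\eta T)$. Take $\eta=\min\{\varepsilon/(12s),1/(4A^H)\}$ and $T=\lceil6d/(\eta\varepsilon)\rceil$. Choosing the better of the two learners proves the theorem. ∎

## C Lower bound

All instances below have $J=R$ and deterministic policy classes. The learner may output any randomized policy.

**Theorem 5.** *Let $n\ge1$, $\varepsilon\le1/32$, and let $s$ be an integer with $1\le s\le A^H/3$. In each case below there is a class $\Pi$ for which finding an $\varepsilon$-optimal policy with probability $3/4$ requires the stated number of episodes in the worst case.*

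*(a) For exact scores, with $\log|\Pi|\le n\log(sA/\varepsilon)$:*
$$\Omega\left(n\left(\frac s{\varepsilon^2}+\min\left\{\frac{sA}{\varepsilon^2},\frac{A^H}{\varepsilon}\right\}\right)\right).$$
*For $s=1$, these are instances of first-error feedback with one answer.*

*For the remaining cases, assume $H\ge8$ and $A^{\lfloor H/2\rfloor}\ge s/\varepsilon$. The class has $\log|\Pi|\le n\log(sAH/\varepsilon)$.*

*(b) For $(s,1+\xi)$-sparse episodes with $16\varepsilon/s\le\xi\le1$: $\Omega(n\,\xi HsA/\varepsilon^2)$.*

*(c) For first-error feedback with up to two correct answers: $\Omega(nHA/\varepsilon^2)$.*

*Proof.* We construct three families to which Lemma 2 applies. In each, a candidate $z$ is an action sequence and $\pi_z$ is a deterministic policy that plays it. The number $p_z(\pi)$ is the probability that $\pi$ plays $z$ under the null distribution $\mathcal E_0$. No candidate is a prefix of another, so $\sum_zp_z(\pi)\le1$.

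**(a)** Take $m$ disjoint groups of $k\ge2$ sequences in $\mathcal A^H$, where $s\le m\le s/(32\varepsilon)$ and the members of a group differ only in their last action. These $mk$ sequences are the candidates.

In each episode, a uniformly random set of $s$ groups is active, and each active group contains one correct answer. The reward is zero-one. The score of a prefix is its number of correct completions, so (1) holds with $\kappa=1$.

Under $\mathcal E_0$, the answer in each active group is uniform. Under $\mathcal E_z$, when the group of $z$ is active, its answer is $z$ with probability $\alpha=16\varepsilon m/s\le1/2$ and is uniform otherwise. Then $z$ beats every other sequence by at least $(s/m)\alpha(1-1/k)\ge8\varepsilon$.

Reveal the active set to the learner. It has the same law under all these distributions and determines every score before the last step. Only the final reward is informative, and only when the sequence played lies in the group of $z$ and that group is active. Use the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The conditional divergence is at most $4\min\{\alpha,k\alpha^2\}$ if $z$ is played, and at most $4\alpha^2/k$ if another member of its group is played. Averaging over $z$, we may take
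$$\iota=\frac sm\cdot\frac{8\min\{\alpha,k\alpha^2\}}{mk}=\min\left\{\frac{128\varepsilon}{mk},\frac{2048\varepsilon^2}{s}\right\}.$$

If $s\le A^{H-1}$, choose $k=A$ and $m=\min\{\lfloor s/(32\varepsilon)\rfloor,A^{H-1}\}$. Otherwise let $j=\lceil s/A^{H-1}\rceil\le\lfloor A/2\rfloor$, and choose $m=s$ and $k=\lfloor A/j\rfloor$, with at most $j$ groups per parent. In the second case $mk\ge A^H/4$. In both cases $mk=\Omega(\min\{sA/\varepsilon,A^H\})$ and $mk\le sA/\varepsilon$, as required.

**(b)** Let $m=\lfloor\xi s/(8\kappa\varepsilon)\rfloor\ge1$. Choose $m$ sequences, called *spines*, with distinct prefixes of length $\lfloor H/2\rfloor$. Under $\mathcal E_0$, observations are constant and rewards are zero. The score of a prefix is $s/(\kappa m)$ times the number of spines extending it.

A candidate follows a spine for at least $\lfloor H/2\rfloor$ steps and ends with an action that leaves it. There are $\Theta(mAH)$ candidates, and at most $mAH$. Under $\mathcal E_z$, playing $z$ produces, with probability $8\varepsilon$, a special observation with reward and score one. All later rewards and scores are zero.

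Let $\Phi=F+8\varepsilon$ on the proper prefixes of $z$, and $\Phi=F$ elsewhere. Since $8\varepsilon\le\xi s/(\kappa m)$, condition (1) holds. We have $J_z(\pi)=8\varepsilon p_z(\pi)$. A deterministic policy plays at most one candidate, for which the divergence is $-\log(1-8\varepsilon)\le16\varepsilon$. Thus $1/\iota=\Omega(mAH/\varepsilon)=\Omega(\xi HsA/\varepsilon^2)$.

**(c)** Take $m=\lfloor1/(32\varepsilon)\rfloor$ spines of length $H-2$, again with distinct prefixes of length $\lfloor H/2\rfloor$. The first correct answer is a uniformly random spine followed by two uniformly random actions. Under $\mathcal E_0$ it is the only answer.

A candidate leaves a spine at a step in $(\lfloor H/2\rfloor,H-2]$ and then repeats a fixed action. There are $\Theta(mAH)$ candidates, and at most $mAH$. Under $\mathcal E_z$, whenever the spine of $z$ is drawn, $z$ is a second correct answer with probability $1/2$. Its expected reward is $1/(2m)$, while every other sequence has at most $1/(4m)$. The gap is at least $8\varepsilon$.

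The feedback can differ from the null only if the sequence played leaves the same spine at the same step and by the same action as $z$. This holds for at most one $z$. Conditioning on the first answer bounds the divergence in that case by $(\log2)/m$. Hence $1/\iota=\Omega(m^2AH)=\Omega(HA/\varepsilon^2)$. ∎

## D Technical lemmas

**Lemma 1.** *Fix a policy $\pi$. Let $\tilde g_t,\Sigma_t>0$ be determined by the end of round $t$, and let $b_t$ be determined by the conditioning in $\mathbb E_t$. Suppose that*
$$\mathbb E_t\tilde g_t\le1+\eta(1-J_t(\pi)),\qquad \mathbb E_t\Sigma_t\le1-\eta(1-J_t(w_t))+\eta^2b_t,$$
*and that $\sum_t\log(\tilde g_t\Sigma_t)\ge-D$ always. Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\pi)\le\eta\sum_tb_t+\frac{D+2\log(2/\delta)}{\eta}.$$

*Proof.* Since $1+z\le e^z$, both products
$$\prod_t\tilde g_t\,e^{-\eta(1-J_t(\pi))},\qquad \prod_t\Sigma_t\,e^{\eta(1-J_t(w_t))-\eta^2b_t}$$
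have expectation at most one. By Markov's inequality, both are at most $2/\delta$ with probability at least $1-\delta$. Multiply them and take logarithms. ∎

The next lemma is a standard direct-sum argument in the style of Assouad's lemma.

**Lemma 2.** *Let $\mathcal E_0$ and $(\mathcal E_z)_{z\in\mathcal Z}$, with $2\le|\mathcal Z|<\infty$, be distributions over episodes with a common context. Let $J_z$ be the clipped value under $\mathcal E_z$. Suppose that:*

1. *There are policies $\pi_z$ and numbers $p_z(\pi)\ge0$ with $\sum_zp_z(\pi)\le1$ such that $J_z(\pi_z)-J_z(\pi)\ge8\varepsilon(1-p_z(\pi))$ for all $\pi$ and $z$.*
2. *For every deterministic policy, its feedback laws $Q_0$ under $\mathcal E_0$ and $Q_z$ under $\mathcal E_z$ satisfy $|\mathcal Z|^{-1}\sum_z\mathrm{KL}(Q_0\|Q_z)\le\iota$.*

*Then there is a class of $|\mathcal Z|^n$ policies on $n$ contexts for which finding an $\varepsilon$-optimal policy with probability $3/4$ requires more than $n/(32\iota)$ episodes.*

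*Proof.* Draw $z_1,\dots,z_n$ independently and uniformly from $\mathcal Z$. In each round, draw a uniform context $i\in[n]$ and an episode from $\mathcal E_{z_i}$. The class consists of all assignments of a policy $\pi_z$ to each context.

Let $\mathbb P$ be the law of $T$ rounds of interaction, including the learner's randomness. Let $\mathbb P_i$ be the law when context $i$ uses $\mathcal E_0$ instead. This law does not depend on $z_i$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_i\|\mathbb P)$ over $z_i$ is at most $T\iota/n$.

Write $\hat\pi_i$ for the output at context $i$. If $T\le n/(32\iota)$, the Pinsker and Jensen inequalities give
$$\mathbb E\,p_{z_i}(\hat\pi_i)\le\frac1{|\mathcal Z|}+\sqrt{\frac{T\iota}{2n}}\le\frac58.$$
By the first assumption, $\varepsilon$-optimality requires $\frac1n\sum_ip_{z_i}(\hat\pi_i)\ge7/8$. By Markov's inequality this has probability at most $5/7<3/4$. The same bound then holds for some fixed choice of $z_1,\dots,z_n$. ∎
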